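# Distributed Network Compression: A Redundancy-Capacity Theorem for Regular Sources with Correlated Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*—Separated servers often emit sequences that are independent given their statistical models, while the models themselves are related. Beirami and Fekri bounded the redundancy of one such server when the decoder has memorized the output of another. We study the problem with any fixed number $K$ of encoders. The sources are regular parametric sources, and the tuple of their parameters lies in an arbitrary known set. Codes may use a shared random seed, fail with probability at most $p_e$, and earn no credit for discarding data.

We prove a Slepian-Wolf theorem for redundancy, in which conditional capacities replace conditional entropies. It determines the region of worst-case redundancies for length $n$ within $O(\log(1/p_e)+p_e\log n)$ bits, an accuracy that is optimal for $1/n\le p_e\le 1/8$. We then extend the redundancy-capacity theorem to the total redundancy. The least favorable prior becomes a family of priors with matched marginals. The resulting upper and lower bounds differ in the tolerance of the matching. For a fixed parameter set, polynomial memory length and $p_e=1/\log n$, they agree within $O(\log\log n)$ on average over dyadic lengths.

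When $p_e$ vanishes subpolynomially, separate encoding costs nothing to leading order on convex sets, but can multiply the redundancy by $K$ on others. For two encoders without memory and a finite union of polytopes, we find the exact coefficient of $\log n$. It is undecidable whether this coefficient equals that of joint encoding, even for two ternary memoryless sources.

## I. INTRODUCTION

Mirror servers, sensors of one design, and caches holding similar content produce data with related statistics. If each compresses its $n$ symbols on its own, each pays about $\frac12\log n$ bits per unknown parameter [9]. On short sequences this overhead is significant, and much of it describes the same parameters several times.

Two classical results suggest that the repetition can be avoided. By the redundancy-capacity theorem [6], [7], an encoder that sees all the data pays only the capacity of the channel from the parameters to the data. By the Slepian-Wolf theorem [8], separate encoders of a known memoryless source attain the total rate of a joint encoder. Neither result covers separate encoders whose sources are related only through unknown parameters.

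Beirami and Fekri [1] isolated this kind of correlation. They gave an achievable redundancy for one encoder, with a memorized sequence at the decoder and a Gaussian relation between the two parameter vectors. The network that motivates their work has many encoders, all of which compress. Two questions then arise: how can the cost of the unknown parameters be divided, and does the total equal that of a joint encoder?

In this paper, we study both questions in the minimax setting, for regular parametric sources and an arbitrary set $\Theta$ of parameter tuples. The following statements hold up to $o(\log n)$ bits when $p_e\to0$ and $\log(1/p_e)=o(\log n)$, for the codes and the redundancy measure of Section III.

- Worst-case redundancies are achievable exactly when every group of encoders pays its conditional capacity (Theorem 1 and Corollary 2).
- The minimax total redundancy lies between the values of one capacity formula at two nearby tolerances (Theorem 4). For one encoder without memory, the formula is the classical capacity.
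- The total is explicit for convex sets and for mirrors with small deviations (Theorems 5 and 6).
- For two encoders without memory and polyhedral $\Theta$, the total is determined by zigzag paths in $\Theta$ (Theorem 7). No algorithm decides whether separate encoding then incurs a loss (Theorem 8).

Section II describes the setup and earlier work, and Section III gives the definitions. The results are stated in Section IV and illustrated in Section V. Section VI concludes, and the Appendix contains the proofs.

## II. PROBLEM SETUP AND RELATED WORK

Sources $1,\dots,K$ each send a sequence of length $n$ to a node $M$. This node may already hold a sequence of length $m$ from source $0$. The encoders do not communicate, do not see the memory, and receive no feedback. All parties know the set $\Theta$ of possible parameter tuples, but none knows the true tuple.

Consider two Bernoulli sources with parameters in $[1/4,3/4]$ and no memory. If $\theta_1=\theta_2$, one encoder can describe the parameter for both, and the total redundancy is about $\frac12\log n$. Now add two possibilities: $\theta_1=1/2$ with $\theta_2$ arbitrary, and $\theta_2=1/2$ with $\theta_1$ arbitrary. A joint encoder needs only a constant number of extra bits to name the case. A separate encoder cannot rule out that its partner holds the value $1/2$, so it must describe its own parameter. When the parameters are equal, both encoders do so, and the total doubles. A general formula must therefore account for scenarios that one encoder cannot distinguish from the true one.

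The closest earlier results are the one-encoder achievability bounds of [1], [2]. Memory available at both ends is studied in [3]–[5]. Universal Slepian-Wolf coding [10], [11] concerns rates and error exponents under symbol-by-symbol dependence. Zimand's theorem for individual strings [13] allows arbitrary dependence, but its encoders are given suitable rates and its overhead is polylogarithmic in $n$. These results do not resolve the $\log n$ term. The principle that an encoder must provide for the worse of two indistinguishable scenarios is known for mixed sources with decoder side information [12]. Undecidability is known for network coding with general topologies and demands [23], whereas our network has two encoders and one decoder.

Several tools are borrowed. Our code combines two-part coding [9] with random binning [14]. Comparing mutual information with the entropy of a quantized parameter is standard [15]. Fractional partitions appear in the dual of the Slepian-Wolf program in [16], and zigzag paths appear in the approximation of bivariate functions by sums [17]. We also use the piecewise affine simulation of machines [18], [19], the structure of Orlitsky's league problem [20], and a weak form of an inequality of Rogers and Shephard [21].

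## III. NOTATIONS AND DEFINITIONS

Logarithms are in base 2, and $|\cdot|$ denotes the maximum norm on vectors. Let $[K]=\{1,\dots,K\}$. The letter $S$ always denotes a nonempty subset of $[K]$, and $\bar S=\{0,\dots,K\}\setminus S$.

Source $i$ has a parameter in a bounded set $\Lambda_i\subset\mathbb R^{d_i}$. Under parameter $t$, it emits a sequence $X_i\sim P_{i,t}$ of length $n_i$ over a finite alphabet $\mathcal A$. Here $n_0=m$ and $n_1=\dots=n_K=n$. The case without memory is $d_0=0$. The tuple $\theta=(\theta_0,\dots,\theta_K)$ lies in a nonempty set $\Theta\subset\prod_i\Lambda_i$, which may depend on $n$. Given $\theta$, the sequences are independent.

We assume throughout that the sources are *regular*. This means that there are a constant $b$ and estimators $\hat t_i$ such that, for all lengths and all $t,t'\in\Lambda_i$,

$$D(P_{i,t}\|P_{i,t'})\le b\,n_i|t-t'|^2,\qquad \mathbf E_t|\hat t_i(X_i)-t|^2\le b/n_i. \tag{1}$$

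Memoryless sources and stationary Markov sources of fixed order are regular if their letter or transition probabilities are bounded away from zero.

A *code* uses a shared finite random seed, independent of the data. Encoder $i$ maps $X_i$ and the seed to a binary word of length $\ell_i$. The decoder receives the seed, $X_0$, and $K$ infinite bit streams that begin with these words. It *succeeds* if it outputs $(X_1,\dots,X_K)$ whatever bits follow the words. Thus the word lengths are not supplied for free, as in instantaneous multiple access codes [24]. We require success with probability at least $1-p_e$ for every $\theta\in\Theta$.

The redundancy of encoder $i$ is

$$r_i(t)=\mathbf E_t\,\Delta_i^+,\qquad \Delta_i=\ell_i-\log\frac1{P_{i,t}(X_i)}. \tag{2}$$

The positive part differs from the convention in [1]. Without it, an encoder could gain on the order of $np_e$ bits by discarding its sequence, which would hide the cost of universality. The following fact is proved in the Appendix.

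**Fact 1** *For $\theta\in\Theta$, we have $0\le r_i(\theta_i)-\mathbf E\Delta_i\le 2+np_e\log|\mathcal A|$. Hence the two conventions agree within $O(1)$ when $p_e=O(1/n)$.*

A *prior* is a finitely supported probability measure $\mu$ on $\Theta$. Define

$$I_\mu(S)=I(\theta;X_S\mid X_{\bar S})\quad(\theta\sim\mu),\qquad C_S=\sup_\mu I_\mu(S),\qquad C=C_{[K]}.$$

We compare the multi-encoder versions of two strategies in [1].

- **DUCompME:** the encoders cooperate and see the memory. The strictly lossless minimax redundancy is $C+O(1)$ by the redundancy-capacity theorem, whose proof is unaffected by conditioning on $X_0$.
- **DUCompMD:** the encoders are separate, as defined above. The minimax total redundancy is

$$\bar R=\inf_{\text{codes}}\ \sup_{\theta\in\Theta}\ \sum_{i=1}^K r_i(\theta_i).$$

We assume $0<p_e\le1/8$ and write

$$\xi=\log\frac1{p_e}+p_e\log n,\qquad L=\frac{\log n}{p_e}.$$

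Note that $\log\log n\le\log L\le2\xi$. Also $\xi=O(\log\log n)$ when $p_e=1/\log n$.

All results hold for $n$ above a threshold. Unless further objects are declared fixed, this threshold and the implied constants depend only on $K$, $b$ and the sets $\Lambda_i$. They do not depend on $\Theta$, $m$ or $p_e$.

## IV. MAIN RESULTS

### A. Individual Redundancies

We first describe which redundancy functions can be achieved together.

**Theorem 1** *(a) Every code satisfies, for every prior $\mu$ and every $S$,*

$$\sum_{i\in S}\mathbf E_\mu\, r_i(\theta_i)\ \ge\ I_\mu(S)-O(1+p_e\log n).$$

*(b) Let bounded functions $a_i:\Lambda_i\to[0,\infty)$ satisfy $\sum_{i\in S}\mathbf E_\mu a_i(\theta_i)\ge I_\mu(S)$ for all $\mu$ and $S$. Then some code satisfies, for all $\theta\in\Theta$ and $i\in[K]$,*

$$r_i(\theta_i)\le\sup\{a_i(t):|t-\theta_i|\le L/\sqrt n\}+O(\log L).$$

Taking constant functions gives a region of Slepian-Wolf form.

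**Corollary 2** *Consider the inequalities*

$$\sum_{i\in S}R_i\ge C_S\qquad\text{for all }S. \tag{3}$$

*The worst-case redundancies $R_i=\sup_{\theta\in\Theta}r_i(\theta_i)$ of every code satisfy (3) up to $O(\xi)$. Conversely, for every solution of (3), some code has worst-case redundancies at most $R_i+O(\xi)$.*

Both terms of $\xi$ are necessary.

**Proposition 3** *Let $1/n\le p_e\le1/8$. There are two fixed classes of memoryless sources with $K=1$ for which, respectively,*

$$\bar R\le C-\frac{p_e}2\log n+O(1)\qquad\text{and}\qquad \bar R\ge C+\frac1{32}\log\frac1{p_e}-O(1).$$

### B. Total Redundancy

Corollary 2 does not determine $\bar R$, because different encoders may reach their worst cases at different parameter tuples.

An *$\eta$-matched family* consists of weights $\alpha_S\ge0$, priors $\mu_S$, and a finitely supported law $w$ on $\Lambda_1\times\dots\times\Lambda_K$, subject to two conditions. First, every atom of $w$ is within distance $\eta$ of $(\theta_1,\dots,\theta_K)$ for some $\theta\in\Theta$. Second, the marginals satisfy

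$$\sum_{S\ni i}\alpha_S\,\mu_{S,i}=w_i\qquad(i\in[K]). \tag{4}$$

The total redundancy is charged under $w$. By (4), encoder $i$ cannot distinguish $w$ from a mixture of the scenarios $\mu_S$, in each of which the group $S$ must pay $I_{\mu_S}(S)$. Define

$$\mathcal C(\eta)=\sup_{\eta\text{-matched families}}\ \sum_S\alpha_S I_{\mu_S}(S).$$

Using only $S=[K]$ gives $\mathcal C(\eta)\ge C$. Since $C_S\le C$ and $\sum_S\alpha_S\le K$, we also have $\mathcal C(\eta)\le KC$.

**Theorem 4 (Redundancy-capacity theorem)** *For every $\Theta$,*

$$\mathcal C\Big(\frac1{\sqrt n\,\log n}\Big)-O(1+p_e\log n)\ \le\ \bar R\ \le\ \mathcal C\Big(\frac L{\sqrt n}\Big)+O(\log L). \tag{5}$$

*Moreover, fix $\Theta$ and $\beta\ge0$, and let $m=\lceil n^\beta\rceil$ and $p_e=1/\log n$. Then the average of $|\bar R-\mathcal C(n^{-1/2})|$ over the powers of two $n\le N$ is $O(\log\log N)$.*

### C. Evaluation of the Total Redundancy

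*1) Convex sets:* Here the encoders lose nothing beyond the error term.

**Theorem 5** *If $\Theta$ is convex, then $\bar R=C+O(\xi)$.*

*2) Mirrors:* Let all sources have parameter dimension $q$, with index $0$ omitted if there is no memory. Fix a cube $\mathcal T\subset\bigcap_i\Lambda_i$ with nonempty interior. A *mirror class* has the form

$$\Theta=\{(t+g_i)_i:\ t\in\mathcal T,\ g\in G\},$$

where $G$ is any set of deviation tuples with $|g|\le1/\log n$. Call nonnegative weights $(\alpha_S)$ a *fractional partition* if $\sum_{S\ni i}\alpha_S=1$ for every $i\in[K]$.

**Theorem 6** *For every mirror class,*

$$\bar R=\max_{\text{fractional partitions}}\ \sum_S\alpha_SC_S+O(\xi).$$

*3) Two encoders:* Let $K=2$ with no memory. A *$k$-zigzag*, for $k\ge1$, is a sequence of points $p_j=(\phi_j,\psi_j)\in\Theta$, $0\le j\le k$, such that

$$(\phi_{j-1},\psi_j)\in\Theta\qquad(1\le j\le k).$$

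Let $F$ be a convex polytope whose points are $k$-zigzags. Let $F_j$ be its projection onto $p_j$, and let $\pi_1,\pi_2$ select the two parameters of a pair. Define

$$\operatorname{val}(F)=(\dim F_0-\dim\pi_2F_0)+\sum_{j=1}^{k-1}\dim F_j+(\dim F_k-\dim\pi_1F_k), \tag{6}$$

$$\rho(\Theta)=\sup_{k,F}\frac{\operatorname{val}(F)}k.$$

**Theorem 7** *Let $K=2$ with no memory, and let $\Theta$ be a fixed finite union of compact convex polytopes. If $p_e\to0$ and $\log(1/p_e)=o(\log n)$, then*

$$\bar R=\frac{\rho(\Theta)+o(1)}2\log n,\qquad\text{whereas}\qquad C=\frac{\dim\Theta}2\log n+O(1).$$

*The number $\rho(\Theta)$ is rational and lies between $\dim\Theta$ and $2\dim\Theta$.*

**Theorem 8** *In the setting of Theorem 7, let the polytopes be rational. There is an algorithm that approximates $\rho(\Theta)$ to any prescribed accuracy. No algorithm decides whether $\rho(\Theta)=\dim\Theta$, even when both sources are ternary and memoryless.*

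## V. DISCUSSION ON THE RESULTS

### A. Example 1: Ellipsoidal Deviations

The minimax counterpart of the Gaussian model in [1] takes $\theta_0$ in a fixed cube and $\theta_i=\theta_0+\Gamma_i^{1/2}z_i$, with each $z_i$ in the Euclidean unit ball. This class is convex, so $\bar R=C+O(\xi)$. Put $\Gamma_0=0$ and $W_i=n_i(I+n_i\Gamma_i)^{-1}$. The Appendix shows that

$$C_S=\frac12\sum_{i\in S}\log\det(I+n\Gamma_i)+\frac12\log\frac{\det\big(I+\sum_{i=0}^KW_i\big)}{\det\big(I+\sum_{i\in\bar S}W_i\big)}+O(1). \tag{7}$$

For $K=1$, this is $\frac12\log\det((1+n/m)I+n\Gamma_1)+O(1)$. It agrees within $O(1)$ with the main redundancy term of [1] when the covariance is constant and the Fisher information is bounded above and below.

### B. Example 2: Two Versions of the Content

Suppose there is no memory, and the mirrors form two unknown groups, each with at least $s$ members. One group has parameter $t\in\mathcal T$. The other has parameter $t+g$, where $|g|\le1/\log n$.

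Up to $O(\log\log n)$, the capacity $C_S$ is $\frac q2\log n$ times the largest number of groups that can lie entirely in $S$. This number is $0$ for $|S|<s$, is $1$ for $s\le|S|<K$, and is $2$ for $S=[K]$. By symmetry, the smallest sum in (3) gives every encoder a share $1/s$. Theorem 6 yields

$$\bar R=\frac Ks\cdot\frac q2\log n+O(\xi),\qquad C=q\log n+O(\log\log n).$$

The cost is thus set by the smallest possible group, although there are only two versions.

### C. Example 3: The Range of the Loss

Take $K$ Bernoulli sources with parameters in $[1/4,3/4]$ and no memory. Suppose that either all parameters agree, or all but one equal $1/2$. Then $C=\frac12\log n+O(1)$.

Let $\mu_{\{i\}}$ make $\theta_i$ uniform on a grid of spacing $n^{-1/2}$ and set the other parameters to $1/2$. With weights $\alpha_{\{i\}}=1$, these priors match a law $w$ on the diagonal. By (5) and Lemma 1 below,

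$$\bar R\ge\frac K2\log n-O(1+p_e\log n).$$

The factor $K$ is therefore attained. By Fact 1, this lower bound also holds under the convention of [1] when $p_e=O(1/n)$.

Intermediate losses occur as well. For every positive integer $\tau$, the Appendix gives two Bernoulli sources and a union of line segments with $\rho=1+1/\tau$. The coefficient of $\frac12\log n$ need not be an integer count of parameters.

### D. Removing the Seed

For memoryless sources with letter probabilities bounded away from zero and $p_e\ge1/n$, the upper bounds also hold for deterministic codes. Our construction needs only independent hashes for the encoders, under which two distinct inputs agree in their first $k$ bits with probability $2^{-k}$. Multiplication by a uniform element of a binary field with $O(\log n)$ bits suffices.

Each encoder sends its first $\lceil\log^2n\rceil$ symbols by an ordinary universal prefix code, at a redundancy of $O(\log\log n)$. Both ends extract the field element from these symbols by von Neumann's procedure, which fails with probability $o(1/n)$. The construction is then applied to the remaining symbols, which are independent of the extracted elements.

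## VI. CONCLUSION

For regular parametric sources, we determined the region of worst-case redundancies within $O(\xi)$ and extended the redundancy-capacity theorem to separate encoders. The individual redundancies obey inequalities of Slepian-Wolf form, but their total can exceed that of a joint encoder. The loss arises because different groups of encoders have different least favorable priors.

Our bounds do not determine the leading term for polynomially small $p_e$, where Proposition 3 shows that the answer changes. We also did not obtain an explicit evaluation for general polyhedral sets with three or more encoders.

## APPENDIX

### A. Three Lemmas

Clip each estimator to a fixed cube containing $\Lambda_i$. The *cell* of a parameter $t$ of source $i$ is $[t]=\lfloor\sqrt{n_i}\,t\rfloor\in\mathbb Z^{d_i}$. Let $V_i$ be the set of cells of the cube, and put

$$B=\sum_{i=1}^K\log|V_i|=O(\log n),\qquad d=\sum_{i=0}^Kd_i.$$

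Write $v_i=[\theta_i]$ and $\hat v_i=[\hat t_i]$. By (1), $\mathbf E|\hat v_i-v_i|^2=O(1)$. For each cell $u$ meeting $\Lambda_i$, fix a parameter in it and call its law $P_{i,u}$.

Let $\mathcal E$ be the set of cell tuples of points of $\Theta$, and let $\mathcal E_U$ be its projection onto an index set $U$. An *$S$-fiber* is a nonempty subset of $\mathcal E$ obtained by fixing $v_{\bar S}$.

We often use $\log^+z\le z$. It implies

$$\mathbf E_P\log^+(Q/P)\le1,\qquad \mathbf E_P\log^+(P/Q)\le D(P\|Q)+1. \tag{8}$$

**Lemma 1** *Uniformly over priors, $I_\mu(S)=H_\mu(v_S|v_{\bar S})+O(1)$. Hence $C_S$ is within $O(1)$ of the logarithm of the largest size of an $S$-fiber.*

*Proof:* For every index set $U$,

$$I(\theta;X_U)=H(v_U)-H(v_U|X_U)+I(\theta;X_U|v_U).$$

We have $H(v_U|X_U)\le H(v_U-\hat v_U)=O(1)$, since this integer vector has bounded second moment. The last term is at most $\sum_{i\in U}\mathbf E\,D(P_{i,\theta_i}\|P_{i,v_i})=O(1)$. Subtract the identity for $U=\bar S$ from the one for $U=\{0,\dots,K\}$. The second claim follows because every law on $\mathcal E$ comes from a prior. ∎

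For a given code, define $\bar r_i(t)=\mathbf E_t\min(\Delta_i^+,B)\le r_i(t)$.

**Lemma 2** *For every prior $\mu$ and every $S$,*

$$\sum_{i\in S}\mathbf E_\mu\bar r_i(\theta_i)\ge I_\mu(S)-p_eB-O(1). \tag{9}$$

*Also $|\bar r_i(t)-\bar r_i(t')|=O(1)$ whenever $|t-t'|\le1/(\sqrt n\log n)$.*

*Proof:* Fix the seed, $x_{\bar S}$, and streams for the encoders outside $S$. Each $x_S$ on which the decoder succeeds determines a product of cylinders of streams on which the output is $x_S$. These products are disjoint. With $\ell_S=\sum_{i\in S}\ell_i$, we obtain

$$\sum_{x_S:\ \text{success}}2^{-\ell_S}\le1. \tag{10}$$

Let $M$ be the conditional probability of $X_S$ given $X_{\bar S}$ under the mixture, and let $\jmath=\log(P_\theta(X_S)/M)$. Then $\mathbf E\jmath=I_\mu(S)$. Let $Q$ be the product over $i\in S$ of the uniform mixtures of the laws $P_{i,u}$. Evaluating all laws at $X_S$,

$$\jmath=\log\frac{P_\theta}{P_v}+\log\frac{P_v}Q+\log\frac QM.$$

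The middle term is at most $B$. By (1) and (8), the other two have positive parts of mean $O(1)$. Hence $I_\mu(S)\le\mathbf E\min(\jmath^+,B)+O(1)$.

Since $\jmath=\sum_{i\in S}\Delta_i+\log(2^{-\ell_S}/M)$, we have

$$\min(\jmath^+,B)\le\sum_{i\in S}\min(\Delta_i^+,B)+\mathbf 1_{\text{success}}\frac{2^{-\ell_S}}M+B\,\mathbf 1_{\text{failure}}.$$

The second term has mean at most $1$ by (10). This proves (9).

Changing $t'$ to $t$ adds $\log(P_{i,t}/P_{i,t'})$ to $\Delta_i$. Therefore

$$\bar r_i(t)\le\bar r_i(t')+B\,\mathrm{TV}(P_{i,t},P_{i,t'})+D(P_{i,t}\|P_{i,t'})+1.$$

By (1) and Pinsker's inequality, the total variation distance is $O(1/\log n)$. This proves the second claim. ∎

*Proof of Fact 1:* The difference is $\mathbf E(-\Delta_i)^+$. On success, $(-\Delta_i)^+\le2^{-\ell_i}/P_{i,\theta_i}(X_i)$, which contributes at most $1$ by (10) with $S=\{i\}$. On failure, use $(-\Delta_i)^+\le n\log|\mathcal A|+|\mathcal A|^{-n}/P_{i,\theta_i}(X_i)$. ∎

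Put $\sigma=\lfloor L/4\rfloor$, so that $2\sigma+1\le L$.

**Lemma 3** *Suppose that functions $a_i:\mathcal E_i\to[0,B+1]$ satisfy*

$$\sum_{v\in\Phi}2^{-\sum_{i\in S}a_i(v_i)}\le1\qquad\text{for every }S\text{ and every }S\text{-fiber }\Phi. \tag{11}$$

*Then some code satisfies, for every $\theta\in\Theta$,*

$$r_i(\theta_i)\le\max\{a_i(u):u\in\mathcal E_i,\ |u-v_i|\le2\sigma\}+O(\log L).$$

*Proof:* Let $\lambda=\lceil\log(2^{K+1}(2\sigma+1)^d/p_e)\rceil=O(\log L)$. For $u\in V_i$, set

$$k_i(u)=\lambda+\big\lceil\max\{a_i(u'):u'\in\mathcal E_i,\ |u'-u|\le\sigma\}\big\rceil,$$

where an empty maximum is zero. The seed assigns an independent string of fair bits, called its hash, to each cell of each encoder. Encoder $i$ sends three fields:

1. The number $k_i(\hat v_i)$, in a fixed field of $O(\log L)$ bits.
2. The first $k_i(\hat v_i)$ bits of the hash of $\hat v_i$.
3. A Shannon codeword for $X_i$ under $c\sum_u(1+|u-\hat v_i|)^{-d_i-1}P_{i,u}$. The constant $c>0$ depends only on $d_i$ and makes the total mass at most one.

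The decoder reads the first two fields of every stream and computes $\hat v_0$. It lists the cell tuples $u$ within distance $\sigma$ of $\mathcal E$ that have $u_0=\hat v_0$ and would produce these fields. If there is exactly one, it uses that tuple to decode the third fields.

The tuple $\hat v$ is on the list unless $|\hat v-v|>\sigma$. This event has probability $O(\sigma^{-2})$, which is at most $p_e/4$ for large $n$.

A tuple $u$ that differs from $\hat v$ exactly on $S$ is listed with probability at most $2^{-\sum_{i\in S}k_i(u_i)}$. Write $u=v'+e$ with $v'\in\mathcal E$ and $|e|\le\sigma$. Then $k_i(u_i)\ge a_i(v'_i)+\lambda$. For fixed $e$ and $S$, the tuples $v'$ lie in a single $S$-fiber. By (11), some wrong tuple is listed with probability at most $2^K(2\sigma+1)^d2^{-\lambda}\le p_e/2$.

Finally,

$$\Delta_i^+\le k_i(\hat v_i)+\log^+\frac{P_{i,\theta_i}(X_i)}{P_{i,v_i}(X_i)}+(d_i+1)\log(1+|\hat v_i-v_i|)+O(\log L).$$

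The two middle terms have mean $O(1)$. If $|\hat v_i-v_i|\le\sigma$, the first term obeys the claimed bound. The opposite event adds at most $O((B+\lambda)\sigma^{-2})=O(1)$ to its mean. ∎

### B. Proof of Theorem 1

Part (a) follows from (9). For (b), define

$$\hat a_i(u)=c+\sup\{a_i(t):t\in\Lambda_i,\ [t]=u\},$$

where $c$ bounds the error in Lemma 1. Let $Z$ be the sum in (11) for $\hat a$ and an $S$-fiber $\Phi$. Choose a prior that gives each $v\in\Phi$ probability $2^{-\sum_{i\in S}\hat a_i(v_i)}/Z$. Then

$$H(v_S|v_{\bar S})=\mathbf E\sum_{i\in S}\hat a_i(v_i)+\log Z.$$

The hypothesis and Lemma 1 give $Z\le1$. A fiber has at most $2^B$ elements, so the functions $\min(\hat a_i,B)+1$ also satisfy (11). Apply Lemma 3, noting that parameters whose cells differ by at most $2\sigma$ are within $L/\sqrt n$ of each other. ∎

### C. Proof of Proposition 3

For the first class, take a Bernoulli parameter in $[1/4,3/4]$ and no memory. Then $C=\frac12\log n+O(1)$. With probability $p_e$, as decided by the seed, send the empty word. Otherwise use a minimax prefix code. The redundancy is at most $(1-p_e)C+O(1)$.

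For the second class, let $m=n$. The memory consists of pairs of independent bits with parameters $(s,s')\in[1/4,3/4]^2$. The encoder's Bernoulli parameter is either $s$ or $s'$. Every fiber has at most two elements, so $C=O(1)$.

Consider a code with worst-case redundancy $R$, and append fair bits to its codeword. Let $f_t$ be the density of the pair (seed, stream) under parameter $t$. The reference measure $\nu$ is the law of the seed together with an independent fair stream. The posterior probability of the true sequence given this pair is $2^{\Delta_1}/f_t$.

Each of the following events has probability at most $1/8$:

- The decoder fails.
- The decoder succeeds and this posterior probability is below $1/8$.
- $\Delta_1>8R+1$.
- $f_t<1/8$.

For the second event we used that the memory is independent of the sequence given $\theta$. Thus $1/8\le f_t\le2^{8R+4}$ with probability at least $1/2$. It follows that $\nu\{f_t\ge1/8\}\ge p$, where $p=2^{-8R-5}$.

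Choose $N\ge n^{1/4}/2$ parameters spaced $n^{-1/4}$ apart. For any two of them, $s$ and $s'$, we can test $f_s$ against $f_{s'}$ as follows: simulate a memory with parameter $(s,s')$, decode, and inspect the empirical frequency. Each error probability is at most $p_e+o(1/n)$. Hence $\int\min(f_s,f_{s'})\,d\nu\le3p_e$.

If $Np\ge2$, the Cauchy-Schwarz inequality shows that two of the sets $\{f_t\ge1/8\}$ intersect in measure at least $p^2/2$. Then $p^2/16\le3p_e$. Otherwise $p<2/N$. In both cases $8R\ge\frac14\log(1/p_e)-O(1)$. ∎

### D. Proof of Theorem 4

*Lower bound.* Multiply (9) for $\mu_S$ by $\alpha_S$, and sum over $S$. By (4),

$$\sum_S\alpha_SI_{\mu_S}(S)\le\mathbf E_{t\sim w}\sum_{i=1}^K\bar r_i(t_i)+O(1+p_e\log n).$$

Move every atom of $w$ to a nearby tuple from $\Theta$. By Lemma 2, this changes the right side by $O(1)$. The resulting expectation is at most $\sup_{\theta\in\Theta}\sum_ir_i(\theta_i)$.

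*Upper bound.* Let $\mathcal E^+$ consist of the tuples in $\mathcal E_1\times\dots\times\mathcal E_K$ within distance $2\sigma$ of $\mathcal E_{[K]}$. Minimize $z$ over real functions $a_i$ on $\mathcal E_i$, subject to (11) and

$$\sum_{i=1}^Ka_i(u_i)\le z\qquad(u\in\mathcal E^+). \tag{12}$$

The constraints for singletons $S$ force $a_i\ge0$. The choice $a_i=\log|V_i|$, $z=B$ is feasible. Hence the minimum $z^*$ is attained with $0\le a_i\le B$, and Lemma 3 gives $\bar R\le z^*+O(\log L)$.

After taking logarithms in (11), this is a finite convex program with a strictly feasible point. It therefore has Karush-Kuhn-Tucker multipliers $w(u)\ge0$ for (12) and $\alpha_{S,\Phi}\ge0$ for (11). Stationarity in $z$ shows that $w$ is a probability law.

If $\alpha_{S,\Phi}>0$, the corresponding constraint is tight. Then $\pi_{S,\Phi}(v)=2^{-\sum_{i\in S}a_i(v_i)}$ is a probability law on $\Phi$. Put

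$$\alpha_S=\sum_\Phi\alpha_{S,\Phi},\qquad \alpha_S\mu_S=\sum_\Phi\alpha_{S,\Phi}\,\pi_{S,\Phi},$$

with $\mu_S$ arbitrary if $\alpha_S=0$. Stationarity in the variables $a_i(u)$ is exactly (4) for these laws on cells. Under $\mu_S$, the conditional law of $v$ given $v_{\bar S}$ is $\pi_{S,\Phi}$. Therefore

$$\sum_S\alpha_SH_{\mu_S}(v_S|v_{\bar S})=\sum_S\alpha_S\,\mathbf E_{\mu_S}\sum_{i\in S}a_i(v_i)=\mathbf E_w\sum_{i=1}^Ka_i(u_i)=z^*,$$

where the last step is complementary slackness.

Lift each $\mu_S$ to a prior by choosing one point of $\Theta$ for each element of $\mathcal E$. To lift $w$, first draw $u\sim w$. Then draw each $t_i$ from the lifted law $\sum_{S\ni i}\alpha_S\mu_{S,i}$ conditioned on the cell $u_i$. The resulting family is $(L/\sqrt n)$-matched. Lemma 1 now gives $z^*\le\mathcal C(L/\sqrt n)+O(1)$, which proves (5).

*Averaging.* Let $c_j$ be $\mathcal C(n^{-1/2})$ at $n=2^j$, so that $0\le c_j=O(j)$. Put $J=\lfloor\log N\rfloor$ and $l=\lceil4\log J\rceil$.

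When $n$ is multiplied by $2^{\pm l}$, a cell at either scale meets $2^{O(l)}$ cells at the other. By Lemma 1, every $I_\mu(S)$ changes by $O(l)$. Also $\mathcal C(\eta)$ is nondecreasing in $\eta$, and $L\le2^{l/2}$ for $j\le J$. By (5), for $l<j\le J$, both $\bar R$ at $n=2^j$ and $c_j$ lie in the interval

$$[\,c_{j+l}-O(l),\ c_{j-l}+O(l)\,].$$

The sum of $c_{j-l}-c_{j+l}$ over these $j$ is at most $c_1+\dots+c_{2l}=O(l^2)$. Each $j\le l$ contributes an error of $O(l)$. The average error is thus $O(l)=O(\log\log N)$. ∎

### E. Proof of Theorem 5 and of (7)

Scale the coordinates of source $i$ by $\sqrt{n_i}$, and let $\Omega$ be the sum of the scaled set $\Theta$ and $[-1,1]^d$. It is convex and contains every cell in $\mathcal E$. Its projection $\Omega_U$ satisfies $|\mathcal E_U|\le\operatorname{vol}\Omega_U\le3^d|\mathcal E_U|$.

The $S$-fiber over $z$ has size at most the volume of the section $\Omega(z)$ over $z$. By convexity, the section over each point of $(z+\Omega_{\bar S})/2$ contains a translate of $\Omega(z)/2$. Hence

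$$\operatorname{vol}\Omega\ge2^{-d}\operatorname{vol}\Omega(z)\,\operatorname{vol}\Omega_{\bar S}.$$

The largest fiber also has at least the average size. Lemma 1 therefore gives

$$C_S=\log|\mathcal E|-\log|\mathcal E_{\bar S}|+O(1). \tag{13}$$

Let $v$ be uniform on $\mathcal E$, and put $R_i=H(v_i|v_0,\dots,v_{i-1})$. By the chain rule and (13),

$$\sum_{i\in S}R_i\ge H(v_S|v_{\bar S})\ge C_S-O(1),\qquad \sum_{i=1}^KR_i\le C+O(1).$$

Corollary 2 gives $\bar R\le C+O(\xi)$, and Theorem 1(a) gives the reverse bound.

For (7), the scaled projection of $\Theta$ onto $U$ is a translate of the image of a fixed convex body under a linear map $M_U$. Consequently $\log|\mathcal E_U|=\frac12\log\det(I+M_UM_U^{\mathsf T})+O(1)$. The $(i,j)$ block of $M_UM_U^{\mathsf T}$ is $\sqrt{n_in_j}\,I+\mathbf 1_{i=j}\,n_i\Gamma_i$. By the matrix determinant lemma,

$$\det(I+M_UM_U^{\mathsf T})=\det\Big(I+\sum_{i\in U}W_i\Big)\prod_{i\in U}\det(I+n_i\Gamma_i).$$

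Substituting in (13) proves (7). ∎

### F. Proof of Theorem 6

By linear programming duality, the maximum in the theorem is the minimum of $\sum_iR_i$ subject to (3). Corollary 2 gives the upper bound.

For the lower bound, fix a code, let $\gamma=1/\log n$, and let $R_i$ be the average of $\bar r_i$ over $\mathcal T$. Averaging over $t$ for one fixed $g\in G$ gives

$$\sup_{\theta\in\Theta}\sum_ir_i(\theta_i)\ge\sum_iR_i-O(\gamma B)=\sum_iR_i-O(1).$$

Fix $S$ and a prior with $H(v_S|v_{\bar S})\ge C_S-O(1)$. Choose a representation $(t,g)$ of each atom, and cover $\mathcal T$ by $O(\gamma^{-q})$ disjoint cubes of side $\gamma$. Conditioning on the cube containing $t$ reduces the conditional entropy by $O(\log\log n)$ on average. We thus obtain a prior with $|t-t_0|\le\gamma$ for some $t_0$, and with conditional entropy at least $C_S-O(\log\log n)$.

Translate all its parameters by $t'-t_0$, where $t'\in\mathcal T$ is at distance at least $\gamma$ from the boundary. The result is a prior on $\Theta$. Its cell entropies differ from the original ones by $O(1)$, because a translated cell meets $O(1)$ cells.

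Apply (9) and average over uniform $t'$. The law of each $\theta_i$ is then within total variation $O(\gamma)$ of the uniform law on $\mathcal T$. Since $\bar r_i\le B$, we get $\sum_{i\in S}R_i\ge C_S-O(\xi)$. Summing with the weights of any fractional partition completes the proof. ∎

### G. Proof of Theorem 7

Put $h=\frac12\log n$ and $\delta=\dim\Theta$. We have $\log|\mathcal E|=\delta h+O(1)$, which gives the formula for $C$.

Each of the $k+1$ terms in (6) lies between $0$ and $\delta$. Constant zigzags in a polytope of dimension $\delta$ have value at least $(k-1)\delta$. Hence $\delta\le\rho\le2\delta$. If $\rho>\delta$, the bound $\operatorname{val}(F)/k\le\delta(1+1/k)$ shows that the supremum is attained. So $\rho$ is rational.

*Lower bound.* Draw a zigzag uniformly from $F$, and replace it by a fixed zigzag in $F$ with the same cells. Let $\mu_{\{1\}}$ be the law of $p_0$ and $\mu_{\{2\}}$ the law of $p_k$, each with weight $1/k$. Let $\mu_{\{1,2\}}$ be the average law of $p_1,\dots,p_{k-1}$, with weight $1-1/k$. Let $w$ be the average law of the $k$ pairs $(\phi_{j-1},\psi_j)$. This family is $0$-matched.

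A linear image of the uniform law on a polytope has bounded density on its affine hull. Its cell entropy is therefore $h$ times its dimension, up to $O(1)$. Concavity of entropy and Lemma 1 give $\mathcal C(0)\ge h\operatorname{val}(F)/k-O(1)$. Now apply (5).

*Upper bound.* Let $\eta=L/\sqrt n$, which tends to zero, and take an $\eta$-matched family. By (4), both singletons have the same weight $\alpha$. Denote their priors by $\mu'$ and $\mu''$, and the prior of $\{1,2\}$ by $\mu$. Then

$$w_1=\alpha\mu'_1+(1-\alpha)\mu_1,\qquad w_2=\alpha\mu''_2+(1-\alpha)\mu_2. \tag{14}$$

If $\alpha=0$, the value of the family is at most $\delta h+O(1)$. Otherwise, generate a random path starting from $p_0\sim\mu'$. At step $j\ge1$:

1. Draw $\psi_j$ from $w(\cdot|\phi_{j-1})$.
2. With probability $\alpha\mu''_2(\psi_j)/w_2(\psi_j)$, draw $\phi_j$ from $\mu''(\cdot|\psi_j)$ and stop, setting $\kappa=j$.
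3. Otherwise draw $\phi_j$ from $\mu(\cdot|\psi_j)$ and continue.

We claim that $\alpha\sum_{j=0}^J\Pr(\phi_j=\phi,\ j<\kappa)\le w_1(\phi)$ for every $J$. This holds for $J=0$. Suppose it holds for $J$. Then the expected numbers of visits of $\psi_1,\dots,\psi_{J+1}$, multiplied by $\alpha$, are bounded by $w_2$. By (14), the continuing visits contribute at most $(1-\alpha)\mu$, and the stopping visits contribute at most $\alpha\mu''$. Adding the initial mass $\alpha\mu'_1$ proves the claim for $J+1$.

Letting $J\to\infty$ gives

$$\alpha\,\mathbf E\kappa\le1,\qquad p_\kappa\sim\mu'',\qquad \alpha\sum_{j\ge1}\Pr(p_j=p,\ j<\kappa)\le(1-\alpha)\mu(p). \tag{15}$$

For the middle statement, the path stops almost surely and its final law is dominated by the probability law $\mu''$.

Fix $k_0$. A path with $\kappa=k\le k_0$ has each $p_j$ in a polytope of $\Theta$, and each $(\phi_{j-1},\psi_j)$ within $\eta$ of such a polytope. It thus satisfies, up to $O(\eta)$, one of finitely many linear systems whose solutions are $k$-zigzags. By compactness, that system is feasible once $\eta$ is small.

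Hoffman's theorem [22] states that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. Hence the path is within $O(\eta)$ of one of finitely many polytopes $F$ of zigzags. Label the path by such an $F$, and let $k_F$ be its length. Give the label $\infty$ to paths with $\kappa>k_0$.

Given the label $F$, the point $p_j$ lies in one of at most $2^{h\dim F_j+O(\log L)}$ cells. Given also the cell of $\psi_0$, the point $p_0$ lies within $O(\eta)$ of a bounded part of a flat of dimension $\dim F_0-\dim\pi_2F_0$. The same argument applies at the other end. Conditionally on the label, with $k=k_F$,

$$H([\phi_0]\,|\,[\psi_0])+\sum_{j=1}^{k-1}H([p_j])+H([\psi_k]\,|\,[\phi_k])\le k\rho h+O(\log L). \tag{16}$$

Here and below, constants may depend on $k_0$.

Let $q_F$ and $q_\infty$ be $\alpha$ times the label probabilities. By (15), $q_\infty\le1/k_0$. Split $\alpha\mu'$ and $\alpha\mu''$ according to the label. Using (15), split $(1-\alpha)\mu$ into the interior visits with a given finite label and position, together with a nonnegative remainder. The remainder has mass

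$$1-\alpha-\sum_Fq_F(k_F-1)=1-q_\infty-\sum_Fq_Fk_F.$$

There are boundedly many parts, so conditioning on the part lowers each entropy by $O(1)$. Apply (16) to the parts with finite labels, and the bound $\delta h+O(1)$ to all others. By Lemma 1, the value of the family is at most

$$\rho h\sum_Fq_Fk_F+\delta h\Big(1+q_\infty-\sum_Fq_Fk_F\Big)+O(\log L)\ \le\ \Big(1+\frac1{k_0}\Big)\rho h+O(\log L).$$

Use (5), let $n\to\infty$, and then let $k_0\to\infty$. ∎

### H. Proof of Theorem 8

The $k$-zigzags form a computable finite union of rational polytopes. Any convex $F$ in this union meets one of them in a set of dimension $\dim F$. Each term of (6) depends only on the affine hull and is monotone under inclusion, since the end terms are dimensions of kernels of projections. Hence the largest value for each $k$ is attained on one of these polytopes and is computable. Taking the maximum of $\dim\Theta$ and the ratios for $k\le k_0$ approximates $\rho$ within $(\dim\Theta)/k_0$.

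For undecidability we use the following construction. Let $\Omega\subset\mathbb R^q$ be a finite union of disjoint closed boxes, and let $*$ be a point outside it. Let $f$ be a partial map of $\Omega$ into itself, defined on finitely many disjoint closed boxes, and invertible and affine on each. Let $A_0,A_1\subset\Omega$ be disjoint boxes with nonempty interior, with $f$ undefined on $A_1$. Define

$$\Theta_f=\{(c,c):c\in\Omega\}\ \cup\ \{(c,f(c)):c\in\operatorname{dom}f\}\ \cup\ (A_0\times\{*\})\ \cup\ (\{*\}\times A_1).$$

This is a finite union of polytopes of dimension at most $q$, and $\dim\Theta_f=q$.

**Lemma 4** *Suppose that all points of $A_0$ visit the same sequence of affine pieces of $f$. If they reach $A_1$ after exactly $\tau$ steps, then $\rho(\Theta_f)=q(1+1/\tau)$. If they never reach it, then $\rho(\Theta_f)=q$.*

*Proof:* In the first case, take $c\in A_0$ and set

$$p_0=(c,*),\qquad p_j=(f^j(c),f^j(c))\quad(0<j<\tau),\qquad p_\tau=(*,f^\tau(c)).$$

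These $\tau$-zigzags form a polytope of value $(\tau+1)q$.

Conversely, suppose that a polytope $F$ of $k$-zigzags has value greater than $kq$. Both end terms of (6) are then positive. In particular, $F_0$ contains a segment on which $\psi_0$ is constant. Every $\psi\ne*$ has finitely many partners in $\Theta_f$, so this constant is $*$. Since $F$ is connected and $*$ is isolated, $\psi_0=*$ throughout $F$. Likewise $\phi_k=*$ throughout $F$.

Take any zigzag in $F$. Let $j$ be the first index with $\phi_j=*$, and let $i<j$ be the last earlier index with $\psi_i=*$. Then $\phi_i\in A_0$ and $\psi_j\in A_1$, and no star occurs between them.

Let $T(c)\in\{0,1,\dots,\infty\}$ be the number of steps that $f$ needs to take $c$ to $A_1$. Every point $(\phi,\psi)\in\Theta_f$ without a star satisfies $T(\psi)\le T(\phi)\le T(\psi)+1$. Following the zigzag gives

$$T(\phi_i)\le T(\psi_j)+j-i\le k.$$

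Thus $A_0$ reaches $A_1$ in $\tau\le k$ steps, and $\operatorname{val}(F)/k\le q(1+1/k)\le q(1+1/\tau)$. ∎

For the Bernoulli example in Section V-C, take $\tau+1$ disjoint intervals of equal length, and let $f$ translate each one except the last onto the next.

Now take a deterministic two-stack machine, started with only a bottom marker on each stack. A transition replaces the two top symbols by words and never removes a marker. We may assume that there is one halting state, distinct from the initial state. It is undecidable whether such a machine halts.

Encode the machine as in [18], [19]. Represent state $z\in\{0,1,\dots\}$ by the square $[2z,2z+1]\times[0,1]$. If there are $g$ stack symbols, represent a top symbol $a\in\{0,\dots,g-1\}$ by the interval $[2a/(2g),(2a+1)/(2g)]$ in the coordinate of its stack. Relative to the square, popping $a$ is the map $x\mapsto2gx-2a$, and pushing $a$ is its inverse. Each transition is therefore an invertible rational affine map on a closed rectangle, and these rectangles are disjoint.

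Let $A_0$ be the rectangle of the initial state with both markers on top, and let $A_1$ be the square of the halting state. The machine never reads below a marker, so all points of $A_0$ follow its computation. By Lemma 4, $\rho(\Theta_f)>2$ exactly when the machine halts.

Finally, apply to both parameters a rational affine contraction that places $\Omega\cup\{*\}$ inside a fixed compact subset of the open ternary simplex. This preserves $\rho$ and the dimension, and gives two regular ternary memoryless sources. ∎
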